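# At Most Half a Bit per Sign: High-Accuracy Limits of Double-Binary Adapters for Large Random Low-Rank Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

A double-binary adapter stores a low-rank update as two sign matrices of inner dimension $R$ and $\ell$ envelopes of channel-wise scales. We ask how much accuracy a stored sign buys. Our lower bounds concern rank-$r$ updates whose factors have i.i.d. rows of bounded density, in layers whose dimensions exceed a fixed polynomial in the adapter parameters. They hold with high probability, for all adapters at once.

First, with $w$-bit input and output scales and $\ell\le r$, an adapter has at most $(R/2+\ell w)/r+O(\log(2+R/r))$ correct bits in Frobenius norm, even with exact real scales on the rank axis. To leading order, a carrier bit is therefore worth at most half a scale bit. For Gaussian factors this rate is attained when up to two thirds of the budget goes to signs.

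Second, suppose that the scales are floating-point numbers with a fixed significand width and enough exponent range, and that $\ell$ is fixed. Then, as $\varepsilon\to0$, relative error $\varepsilon$ on Gaussian factors takes carrier rank $\Theta(r\log^2(1/\varepsilon))$. Rounded LoRA factors need only $(1+o(1))\,r\log_2(1/\varepsilon)$ bits per channel. Both results concern high accuracy, and their constants are not informative at one to four bits per weight.

## 1 Introduction

LoRA represents a fine-tuning update as a product $AB^\top$ of two thin floating-point matrices [Hu et al., 2022]. LoRDBA [Fujisawa et al., 2026] puts sign matrices in place of both factors and restores magnitudes with diagonal scales. Signs are cheap, so the inner dimension $R$ can far exceed the rank $r$ of the update. The premise is that many one-bit components use memory better than a few precise ones.

The theory behind this premise is limited. The guarantee of Fujisawa et al. applies when $R=r$ and the factors are already close to multiples of sign matrices. It does not say how the error falls with $R$, how to divide a budget between signs and scales, or whether simply rounding $A$ and $B$ would do better. Counting stored bits cannot settle these questions, because it values all bits equally.

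We answer them at high accuracy, for random updates with bounded density in sufficiently wide layers. Let $b$ be the number of correct bits in Frobenius norm, $\ell$ the number of envelopes and $w$ the word length of a scale.

- **Half-bit law (Theorem 1).** For $\ell\le r$, every adapter satisfies $b\le (R/2+\ell w)/r+O(\log(2+R/r))$. Spending a fraction $\varphi$ of the budget on signs thus forfeits, to leading order, at least a fraction $\varphi/2$ of the accuracy. For Gaussian factors and $\varphi\le2/3$ this is the exact loss.
- **Square-root law (Theorem 2).** With $p$-bit significands, every adapter satisfies $b=O(\sqrt{\ell pR/r}+\ell w/r+1)$. For Gaussian factors and fixed $\ell$ and $p$, the order $\sqrt{R/r}$ is attained. With one envelope of power-of-two scales, multiplying bit planes by the schoolbook rule is asymptotically optimal within a factor $2.8$.

Both laws come from the diagonal matrix between the carriers. It forces about half of the relevant carrier bits to be redundant. When its entries are short floats, it also lets each carrier influence only a few binary digits of the output. Neither proof refers to how the adapter was found, so both cover quantization-aware training as well as post-training compression.

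## 2 Preliminaries

**Notation.** Logarithms, entropies $H$ and differential entropies $h$ are in base 2. The layer has shape $N\times M$, and $n=\min(N,M)$. For a vector $f$ and an index set $I$, the corresponding subvector is $f_I$. The floating-point numbers with $p$ significand bits and $q$ exponent bits are
$$\mathbb F_{p,q}=\{m2^k:\ m,k\in\mathbb Z,\ |m|<2^p,\ -2^{q-1}\le k<2^{q-1}\}.$$
Every finite fp16 number lies in $\mathbb F_{11,6}$.

**Adapters.** We use the format of Fujisawa et al. and add one free global multiplier.

**Definition 1.** An adapter $\theta$ of carrier rank $R\ge1$ and envelope rank $\ell\ge1$ induces the update
$$\Delta W(\theta)=\kappa\sum_{s=1}^{\ell}\operatorname{diag}(\alpha^{(s)})\,B_1\operatorname{diag}(\beta^{(s)})\,B_2\operatorname{diag}(\gamma^{(s)}),$$
where $B_1\in\{\pm1\}^{N\times R}$, $B_2\in\{\pm1\}^{R\times M}$ and $\kappa>0$. We consider two classes.

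- In $\Theta_{\mathbb A}(R,\ell)$, the entries of $\alpha^{(s)}$ and $\gamma^{(s)}$ lie in a fixed set $\mathbb A\subset\mathbb R$ with $|\mathbb A|\le2^w$. The vectors $\beta^{(s)}$ are arbitrary real vectors.
- In $\Theta_{p,q}(R,\ell)$, all three kinds of scale lie in $\mathbb F_{p,q}$. This is a subclass of the first, with $w=p+q+1$.

Both classes grow with $R$, since unused carriers can be given weight zero.

**Bits per weight.** Each row and each column stores $R+\ell w$ bits. We set
$$\mathrm{BPW}=\frac{R+\ell w}{r},\qquad \varphi=\frac{R}{R+\ell w},$$
so $\varphi$ is the share spent on signs. We do not charge for $\kappa$ and $\beta$, which consist of only $\ell R+1$ numbers. This can only strengthen a lower bound.

**Target model.** The lower bounds use two conditions on the target $AB^\top$, where $A\in\mathbb R^{N\times r}$ and $B\in\mathbb R^{M\times r}$.

- **(A1) Bounded density.** The rows of $A$ are i.i.d., and so are the rows of $B$. Both laws have finite second moments and densities at most $(2\pi\zeta^2)^{-r/2}$.
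- **(A2) Wide layer.** $n\ge C_0\,(r+\ell R)^2(R+\ell w)$, where $C_0=2\cdot10^4$.

Standard Gaussian factors satisfy (A1) with $\zeta=1$. So does the sign-plus-noise model of Fujisawa et al. with i.i.d. signs and Gaussian residuals, where $\zeta$ is the standard deviation of the residuals. Some condition like (A2) is needed, because $R=NM$ carriers with real weights represent every matrix exactly.

The *accuracy* of an adapter is
$$b(\theta)=\log\frac{\zeta^2\sqrt{NMr}}{\|AB^\top-\Delta W(\theta)\|_F}.$$
For independent standard Gaussian factors, $\mathbb E\|AB^\top\|_F^2=NMr$, so $2^{-b(\theta)}$ is the relative error.

## 3 Method

Three encoders will match the lower bounds. They apply to every matrix of rank at most $r$.

**Floats with sign corrections.** Give each rank component its own envelope, holding the factor entries $x,y$ rounded to floats $\alpha,\gamma$. Write $x=\alpha(1+\delta)$ and $y=\gamma(1+\delta')$. Then $xy\approx\alpha\gamma(1+\delta+\delta')$. Each further bit of accuracy costs two carriers, one for $\delta$ and one for $\delta'$.

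**Bit planes.** Expand normalized factor entries as $\sum_i2^{-i}f_i$ with $f_i=\pm1$. Spend one carrier on each significant pair of digits.

**Interpolated bit planes.** Group the bits into blocks and multiply blocks by polynomial interpolation [Toom, 1963]. The interpolation weights are long integers, which we split across the envelopes.

**Proposition 1 (Encoders).** Let $W\in\mathbb R^{N\times M}$ be nonzero and of rank at most $r\le n$, and let $t$ be an integer. In each case below, some $\theta\in\Theta_{p,q}(R,\ell)$ has $\|W-\Delta W(\theta)\|_F\le\varepsilon\|W\|_F$.

**(a)** If $0\le t\le p$ and $2^{q-1}\ge3p+\lceil\log NM\rceil$, one can take
$$\ell=r,\qquad R=2rt+1,\qquad\varepsilon=2^{7-p-t}.$$

**(b)** If $t\ge1$ and $2^{q-1}\ge t+1+\log NM$, then for any $\ell,p\ge1$ one can take
$$R=rt(t+1)/2,\qquad\varepsilon=4r^{3/2}(t+2)2^{-t}.$$

**(c)** For every $\eta\in(0,1)$ there is a constant $C_\eta$ such that, if $t\ge\ell p$ and $2^{q-1}\ge C_\eta t+\log NM$, one can take
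$$R\le C_\eta\,rt^2/(\ell p)^{1-\eta},\qquad\varepsilon=16r^{3/2}2^{-t}.$$

The proof is in Appendix E. At $t=0$, the only carrier in (a) is all ones, and the adapter is LoRA with rounded factors.

## 4 Theoretical Analysis

### 4.1 The half-bit law

**Intuition.** Suppose that $\operatorname{diag}(\beta)$ is invertible and $B_1\operatorname{diag}(\beta)B_2$ has rank exactly $r$. Sylvester's inequality gives $\operatorname{rank}B_1+\operatorname{rank}B_2\le R+r$. A $k$-dimensional subspace contains at most $2^k$ sign vectors. So a row of $B_1$ and a column of $B_2$ occupy $2R$ bits but carry at most $R+r$. The theorem extends this to approximate representations, to scales of arbitrary size, and to envelopes that switch carriers on and off.

**Theorem 1 (Half-bit law).** Assume (A1) and (A2). With probability at least $1-16e^{-n/1024}$, every $\theta\in\Theta_{\mathbb A}(R,\ell)$ satisfies
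$$b(\theta)\le\frac{R/2+\ell w}{r}+4\log\Bigl(1+\frac Rr\Bigr)+\frac\ell r\log\Bigl(e+\frac{2eR}{\ell}\Bigr)+10.\tag{1}$$
In particular, if $\ell\le r$, then
$$b(\theta)\le\Bigl(1-\frac\varphi2\Bigr)\mathrm{BPW}+5\log\Bigl(1+\frac Rr\Bigr)+13.\tag{2}$$

The proof is in Appendices B and C. The coefficient $1/2$ cannot be lowered.

**Corollary 1 (Exact exchange rate).** Let $A,B$ be independent standard Gaussian matrices. Take $\ell=r$ and $R=2rt+1$ with $0\le t\le p$, and let $q$ be the least value allowed in Proposition 1(a). Assume (A2). With probability $1-O(e^{-cn})$ for a universal $c>0$,
$$\sup_{\theta\in\Theta_{p,q}(R,r)}b(\theta)=\Bigl(1-\frac\varphi2\Bigr)\mathrm{BPW}+O\bigl(\log(p+\log NM)\bigr).$$

Let $p\to\infty$ with $\log\log NM=o(p)$. Then these adapters realize every limiting share $\varphi\in[0,2/3]$. By (2), no other scale format and no other $\ell\le r$ does better to leading order at the same $\varphi$ and BPW. The best share is $\varphi=0$, which is rounded LoRA. An adapter that spends almost everything on signs has asymptotically at most half as many correct bits.

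### 4.2 The square-root law

**Intuition.** Multiply the update by $2^j$ and reduce modulo 1. A carrier with a large floating-point weight now contributes an integer and disappears. A carrier with a small weight barely matters. Yet $2^j\langle x,y\rangle\bmod1$ has no large nearly constant rectangle, and producing it takes on the order of $rj$ carriers. Each carrier can serve only $O(\ell p)$ values of $j$. Summing over $j\le b$ gives a bound quadratic in $b$.

**Theorem 2 (Square-root law).** Assume (A1) and (A2) with $w=p+q+1$. Put $c_1=2.8$ and $c_p=3p+4$ for $p\ge2$. With probability at least $1-16e^{-n/1024}$, every $\theta\in\Theta_{p,q}(R,\ell)$ satisfies
$$b(\theta)\le\sqrt{\frac{2c_p\ell R}{r}}+\frac{2\ell w}{r}+\frac12\log\Bigl(1+\frac Rr\Bigr)+17.\tag{3}$$

The proof is in Appendix D.

**Corollary 2 (Quadratic carrier rank).** Fix $\ell$ and $p$, and let $A,B$ be independent standard Gaussian matrices. Let $b\to\infty$ with $\log r+\log\log NM=o(b)$ and $n\ge8C_0r^3b^6$. Let $q$ be least with $2^{q-1}\ge2b+\log NM$. With probability tending to one, the least carrier rank $R^\star$ at which $\Theta_{p,q}(R^\star,\ell)$ reaches accuracy $b$ satisfies
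$$\frac{1-o(1)}{2c_p\ell}\,rb^2\ \le\ R^\star\ \le\ \frac{1+o(1)}2\,rb^2 .$$

Rounded LoRA reaches this accuracy with $(1+o(1))rb$ bits per channel. The ratio of the two storage costs is therefore unbounded.

**Role of the envelopes.** When the last three terms of (3) sum to at most $b/2$, accuracy $b$ requires $R\ge rb^2/(56\,\ell p)$. For $b\ge\max(\ell p,\log r)$ and enough exponent range, Proposition 1(c) reaches relative error $2^{-b}$ with $R=O_\eta(rb^2/(\ell p)^{1-\eta})$. In this range, more envelopes and longer significands are nearly interchangeable, and each reduces the carrier rank almost in proportion.

**Role of the bounds in training.** For a linear layer with isotropic inputs, the excess squared loss equals $\|AB^\top-\Delta W(\theta)\|_F^2$. No training procedure can therefore evade the bounds in that setting.

A change of format can. Replace $\operatorname{diag}(\beta)$ by a block-diagonal matrix with $r$ blocks $(2^{-i-j})_{i,j\le t}$. Then $R=rt$ bit planes give relative error at most $16r^{3/2}2^{-t}$ (Appendix E), still with two binary matrix products.

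## 5 Comparison with Reported Errors

We ran no experiments. Fujisawa et al. report the following reconstruction errors for their post-training method on LLaMA-2-7B. We have added the last two rows.

| Carrier rank $R$ (approx.) | 24 | 47 | 94 | 190 | 380 |
|---|---|---|---|---|---|
| Relative error $\varepsilon$ | 0.358 | 0.198 | 0.099 | 0.040 | 0.015 |
| $\log(1/\varepsilon)/R$ | 0.062 | 0.050 | 0.035 | 0.024 | 0.016 |
| $\log(1/\varepsilon)/\sqrt R$ | 0.30 | 0.34 | 0.34 | 0.34 | 0.31 |

The last row is nearly constant over a sixteenfold range of $R$, which is the shape of Corollary 2. This is only suggestive. These sizes are outside the range of our bounds, and a decaying spectrum or an imperfect solver could produce the same shape.

## 6 Related Work

**Binary matrix factorization.** DBF [Boža and Macko, 2025] and its multi-envelope extension [Ichikawa et al., 2025] compress full weight matrices. Related formats appear in DiBA [Ono, 2026] and BiLoCo [Jin et al., 2026]. Ichikawa et al. observe that envelopes improve reconstruction more than extra sign bases at matched storage. Corollary 1 proves a statement of this kind in a different regime. We know of no earlier lower bound for these formats that separates the value of a carrier bit from that of a scale bit.

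**Cut decompositions and quantization.** Approximation by weighted rectangles goes back to Frieze and Kannan [1999]. Riasanovsky and El Kazdadi [2024] observe exponential error decay for signed cut decompositions of dense Gaussian matrices. Theorem 2 shows that, with fixed significands, there is no analogous decay in $R/r$ on wide low-rank targets. Hambardzumyan et al. [2025] write Boolean matrices of rank $r$ as signed sums of $O(r\log r)$ rectangles. Rate–distortion bounds for quantized matrix products [Ordentlich and Polyanskiy, 2026] allow general decoders, so they do not detect the losses studied here.

**Multiple-precision arithmetic.** Our encoders adapt classical devices: dropping the product of two low-order parts [Dekker, 1971], slicing matrix products [Ozaki et al., 2012], and interpolation [Toom, 1963]. Kahanamoku-Meyer and Yao [2024] use interpolation to implement the phase $e^{\mathrm iTxy}$ with subquadratically many rotations. Our factor two resembles the $2k-1$ multiplications needed for two polynomials with $k$ coefficients [Winograd, 1977]. That bound concerns exact algebraic algorithms, whereas carriers are arbitrary functions of the target.

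**Proof techniques.** The count of sign vectors in a subspace is due to Odlyzko [1988]. Exact product bounds for pairs of binary families appear in Ahlswede et al. [1984] and Sgall [1999], and Lemma 3 is an approximate, weighted, entropic relative of these. Lemma 2 uses the volume-sampling identity of Deshpande et al. [2006] in its determinantal form [Dereziński et al., 2020]. Lemma 5 is a discrepancy argument with factorization norms [Linial and Shraibman, 2009], which we apply at all dyadic frequencies.

## 7 Conclusion

For bounded-density random updates in wide layers and $\ell\le r$, a carrier bit is worth at most half a scale bit to leading order. This rate is attained on Gaussian factors for sign shares up to two thirds. With a fixed number of envelopes and a fixed significand width, the carrier rank needed on such factors is quadratic in the number of correct bits. At high accuracy, rounded floating-point factors use memory better than signs joined by a diagonal matrix.

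**Limitations.** The constants in (1) and (3) make the bounds uninformative at one to four bits per weight, and (A2) asks for wider layers than current models have. The results do not contradict the downstream gains over fp16 LoRA reported by Fujisawa et al. We treat Frobenius error only. We do not determine the exact rate for $\varphi>2/3$ with real rank-axis scales, or the exact constant in Corollary 2.

## Appendix A. Background

**(F1) Threshold patterns.** Fix $z_1,\dots,z_m\in\mathbb R^v$ and $\tau>0$. As $t$ ranges over $\mathbb R^v$, the set $\{i:\langle t,z_i\rangle>\tau\}$ takes at most $(e+em/v)^v$ values.

Indeed, any $v+1$ of the vectors satisfy a nontrivial relation $\sum c_iz_i=0$ with $\sum c_i\ge0$. The pattern $\{i:c_i>0\}$ on them would give $0=\sum c_i\langle t,z_i\rangle>\tau\sum c_i\ge0$. So no $v+1$ indices are shattered, and Sauer's lemma gives at most $\binom{m+v}{v}$ patterns.

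**(F2) Vapnik–Chervonenkis inequality** [Devroye et al., 1996, Theorem 12.5]. Suppose a class of sets cuts at most $s(m)$ subsets out of any $m$ points. For $m$ i.i.d. samples, the probability that the empirical and true measures of some set in the class differ by more than $u$ is at most $8s(m)e^{-mu^2/32}$.

**(F3) Kernels.** For independent $x,y$, a square-integrable function of $(x,y)$ defines an operator between the two $L^2$ spaces. Its Hilbert–Schmidt norm is the $L^2$ norm of the function. The kernel $\phi(x)^\top\Lambda\psi(y)$ has the same nonzero singular values as $(\mathbb E\phi\phi^\top)^{1/2}\Lambda(\mathbb E\psi\psi^\top)^{1/2}$. Their sum is the nuclear norm.

**(F4) Entropy.** If $x\in\mathbb R^r$ has density at most $L$, then
$$-\log L\le h(x)\le\tfrac12\log\bigl((2\pi e)^r\det\mathbb E xx^\top\bigr).$$
Conditioning on a discrete variable $Z$ lowers differential entropy by at most $H(Z)$. A $\pm1$-valued variable $f$ satisfies $H(f)\le(\operatorname{Var}f)^{1/\ln4}\le\sqrt{\operatorname{Var}f}$ [Topsøe, 2001].

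## Appendix B. From a finite matrix to independent vectors

The signs of one row may depend on the whole target. The first lemma removes this dependence.

Dividing $A$ and $B$ by $\zeta$, and $\kappa$ by $\zeta^2$, we assume $\zeta=1$ from now on. Write $\rho=1+R/r$. For $a,c\in\mathbb A^\ell$, define the effective weights
$$\lambda_k(a,c)=\kappa\sum_{s=1}^\ell a_s\beta^{(s)}_kc_s .$$

**Lemma 1 (Decoupling).** Under (A1) and (A2), the following holds with probability at least $1-16e^{-n/1024}$. Let $\theta\in\Theta_{\mathbb A}(R,\ell)$ and $\varepsilon>0$ satisfy $\|AB^\top-\Delta W(\theta)\|_F\le\varepsilon\sqrt{NMr}$. Then there exist

- independent random vectors $x,y\in\mathbb R^r$ with finite second moments and densities at most $4(2\pi)^{-r/2}$, and
- measurable maps $x\mapsto(a,f)$ and $y\mapsto(c,g)$ into $\mathbb A^\ell\times\{\pm1\}^R$,

such that
$$\langle x,y\rangle=\sum_{k=1}^R\lambda_k(a,c)f_kg_k+\mathcal E(x,y),\qquad\mathbb E\,\mathcal E^2\le4\varepsilon^2r.\tag{4}$$

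*Proof.* Let $\mathcal L=\mathbb A^\ell\times\{\pm1\}^R$ and $d=r+\ell R$. For a label $u=(a,f)\in\mathcal L$, put $z(x,u)=(x,a\otimes f)\in\mathbb R^d$. For $\Omega\in\mathbb R^{d\times d}$, define
$$C_\Omega=\Bigl\{x:\ \min_{u\in\mathcal L}z(x,u)^\top\Omega\,z(x,u)\le1\Bigr\}.$$

*Step 1: a uniform event.* The subset that $C_\Omega$ cuts out of $m$ points is determined by $m|\mathcal L|$ threshold conditions, each linear in $\Omega$. By (F1),
$$\ln s(m)\le d^2\bigl(1+(R+\ell w)\ln2+\ln(1+m/d^2)\bigr).$$
By (A2), this is at most $m/1024$ for $m\ge n$. Apply (F2) with $u=1/4$ to the rows of $A$ and to the rows of $B$. With the stated probability, every $C_\Omega$ containing at least half the rows of $A$ has measure at least $1/4$ under their law, and likewise for $B$. Fix $A$ and $B$ in this event.

*Step 2: replace the rows.* The adapter assigns a label to each row of $A$ and of $B$. Let $z_i$ and $z'_j$ be the resulting vectors. Entry $(i,j)$ of the error matrix is $z_i^\top Jz'_j$, where $J$ is diagonal with $r$ entries equal to $1$ followed by the entries $-\kappa\beta_k^{(s)}$. Put
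$$\Omega=\frac1{2\varepsilon^2rM}\sum_jJz'_jz_j'^\top J.$$
The average of $z_i^\top\Omega z_i$ is at most $1/2$, so $C_\Omega$ contains at least half the rows of $A$. Draw $x$ from the row law of $A$ conditioned on $C_\Omega$. Give it the first minimizing label, and call the resulting vector $z$. Then
$$\frac1M\sum_j\mathbb E(z^\top Jz'_j)^2\le2\varepsilon^2r.$$

*Step 3: replace the columns.* Put $\Omega'=J\,\mathbb E[zz^\top]J/(4\varepsilon^2r)$. The average of $z_j'^\top\Omega'z'_j$ is at most $1/2$, so $C_{\Omega'}$ contains at least half the rows of $B$. Draw $y$ independently from the row law of $B$ conditioned on $C_{\Omega'}$, with the first minimizing label. The definition of $C_{\Omega'}$ gives (4). Both conditioning sets have measure at least $1/4$, which gives the density bounds. ∎

## Appendix C. The half-bit law: proof of Theorem 1

We bound the entropy of the carriers that have large effective weight. Lemmas 2 and 3 bound it from above, and Lemma 4 bounds it from below.

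### C.1 Entropy of a sign vector

**Lemma 2.** Let $f\in\{\pm1\}^m$ be random and let $\delta>0$. If $F=\mathbb Eff^\top$ has $k$ eigenvalues larger than $\delta^3$, then $H(f)\le k+2m\delta$.

*Proof.* Put $L=F/\delta^2$. Choose $S\subseteq\{1,\dots,m\}$ with probability $\det L_S/\det(\mathrm{Id}+L)$, where $L_S$ is the principal submatrix. Differentiating $\det(\mathrm{Id}+tL)=\sum_St^{|S|}\det L_S$ at $t=1$ gives
$$\mathbb E|S|=\operatorname{tr}\bigl(L(\mathrm{Id}+L)^{-1}\bigr)\le k+m\delta.$$

Fix $S$ of positive probability and $j\notin S$. The best linear predictor of $f_j$ from $f_S$ has mean squared error
$$v_j(S)=\delta^2\det L_{S\cup\{j\}}/\det L_S.$$
A set $S'$ arises as $S\cup\{j\}$ in at most $|S'|$ ways. Hence
$$\mathbb E\sum_{j\notin S}v_j(S)\le\delta^2\,\mathbb E|S|\le\delta^2m.$$

For each fixed $S$, (F4) and Jensen's inequality give $H(f_j\mid f_S)\le\sqrt{v_j(S)}$. Therefore
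$$H(f)\le|S|+\Bigl(m\sum_{j\notin S}v_j(S)\Bigr)^{1/2}.$$
Averaging over $S$ proves the claim. ∎

### C.2 An entropic Sylvester inequality

**Lemma 3.** Let $x,y\in\mathbb R^r$ be independent with finite second moments, and let $f(x),g(y)\in\{\pm1\}^R$. Suppose $\langle x,y\rangle=\sum_k\lambda_kf_kg_k+\mathcal E$ for constants $\lambda_k$. For $\tau,\delta>0$ and $I=\{k:|\lambda_k|>\tau\}$,
$$H(f_I)+H(g_I)\le R+r+4R\delta+\frac{\mathbb E\,\mathcal E^2}{\delta^6\tau^2}.$$

*Proof.* Let $F$ and $G$ be the second-moment matrices of $f_I$ and $g_I$, and let $\Lambda=\operatorname{diag}(\lambda_I)$. Let $V_F$ and $V_G$ be the spans of their eigenvectors with eigenvalue above $\delta^3$, of dimensions $k_F$ and $k_G$.

The subspace $\{v\in V_G:\Lambda G^{1/2}v\in V_F\}$ has dimension at least $k_F+k_G-|I|$. On it,
$$\|F^{1/2}\Lambda G^{1/2}v\|\ge\delta^3\tau\|v\|.$$
By (F3), the kernel $\mathcal K=\sum_{k\in I}\lambda_kf_kg_k$ has at least $k_F+k_G-|I|$ singular values of size at least $\delta^3\tau$.

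On the other hand, $\mathcal K+\mathcal E=\langle x,y\rangle-\sum_{k\notin I}\lambda_kf_kg_k$ has rank at most $r+R-|I|$. The Eckart–Young theorem gives
$$(k_F+k_G-R-r)\,\delta^6\tau^2\le\mathbb E\,\mathcal E^2.$$
Now apply Lemma 2 to $f_I$ and $g_I$. ∎

### C.3 The active carriers must describe the factors

Return to (4). The active set $I=\{k:|\lambda_k(a,c)|>\tau\}$ is now random. It is determined by $2R$ threshold conditions that are linear in $(a_sc_s)_{s\le\ell}$. By (F1), it takes at most
$$K=(e+2eR/\ell)^\ell$$
values. Revealing $I$ therefore says little about $y$, although revealing $c$ may say a great deal.

**Lemma 4.** In the setting of (4), each of $H(f_I\mid a,c)$ and $H(g_I\mid a,c)$ is at least
$$r\log\frac1{e\,(R\tau/r+2\varepsilon)}-\ell w-\log K-4.$$

*Proof.* By symmetry it suffices to treat $f_I$.

*Step 1: remove the active terms.* Condition on $a=a_0$ and $I=I_0$. This is the product event
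$$\{a(x)=a_0\}\cap\{I(a_0,c(y))=I_0\},$$
so $x$ and $y$ remain independent. Let $\sigma^2$ be the conditional mean of $\mathcal E^2$.

Let $\Pi$ be the orthogonal projection $\phi\mapsto\phi-\mathbb E[\phi\mid f_{I_0}]$ on functions of $x$, and put $\tilde x=\Pi x$. Applying $\Pi$ to (4) removes every active term:
$$\langle\tilde x,y\rangle=\sum_{k\notin I_0}(\Pi f_k)(x)\,\lambda_k(a_0,c(y))\,g_k(y)+\Pi\mathcal E.$$

*Step 2: bound a determinant.* Each summand is a rank-one kernel of norm at most $\tau$. The last term has Hilbert–Schmidt norm at most $\sigma$. The left side has rank at most $r$, so the partial isometry in its polar decomposition has operator norm at most $1$ and Hilbert–Schmidt norm at most $\sqrt r$. Pairing with this isometry shows that the left side has nuclear norm at most $R\tau+\sqrt r\sigma$. By (F3) and the AM–GM inequality,
$$\bigl(\det\mathbb E\tilde x\tilde x^\top\cdot\det\mathbb Eyy^\top\bigr)^{1/2}\le\bigl(R\tau/r+\sigma/\sqrt r\bigr)^r.$$

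Use $h(x\mid f_{I_0})\le h(\tilde x)$ and (F4), and then average over $(a_0,I_0)$. Since the mean of $\sigma$ is at most $2\varepsilon\sqrt r$, Jensen's inequality gives
$$h(x\mid a,I,f_I)+h(y\mid a,I)\le r\log\bigl(2\pi e\,(R\tau/r+2\varepsilon)\bigr).\tag{5}$$

*Step 3: compare entropies.* The density bounds give $h(x),h(y)\ge\frac r2\log(2\pi)-2$. Since $y$ is independent of $a$,
$$h(y\mid a,I)\ge h(y)-\log K.$$
Given $a$, the vector $x$ is independent of $(c,I)$. Hence $H(f_I\mid a,I)=H(f_I\mid a,c)$, and
$$h(x\mid a,I,f_I)\ge h(x\mid a)-H(f_I\mid a,c)\ge h(x)-\ell w-H(f_I\mid a,c).$$
Substituting into (5) proves the claim. ∎

### C.4 Completion

Work on the event of Lemma 1, and take any $\varepsilon>0$ with $\varepsilon\ge2^{-b(\theta)}$. Choose $\delta=1/\rho$ and $\tau=2\rho^3\varepsilon$.

Given $(a,c)$, the vectors $x,y$ are independent and the effective weights are constant. Apply Lemma 3 conditionally and average:
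$$H(f_I\mid a,c)+H(g_I\mid a,c)\le R+r+4r+r=R+6r.$$
Also $R\tau/r+2\varepsilon\le2\rho^4\varepsilon$. Lemma 4 therefore gives
$$r\log\frac1\varepsilon\le\frac R2+\ell w+\log K+4r\log\rho+\bigl(3+\log(2e)\bigr)r+4.$$
The last two terms sum to less than $10r$. This proves (1).

The function $\ell\mapsto\ell\log(e+2eR/\ell)$ is increasing. So for $\ell\le r$, the third term of (1) is at most $\log\rho+3$. This proves (2). ∎

## Appendix D. The square-root law: proof of Theorem 2

Put $\Psi(\vartheta)=\log(1+|\sin\vartheta|)$. This function takes values in $[0,1]$. It is subadditive, because $|\sin(\vartheta+\vartheta')|\le|\sin\vartheta|+|\sin\vartheta'|$.

### D.1 Every frequency needs many carriers

**Lemma 5 (Phase inequality).** Let $x,y\in\mathbb R^r$ be independent with densities at most $D(2\pi)^{-r/2}$. Suppose that almost surely
$$\langle x,y\rangle=\sum_{k=1}^R\lambda_kf_k(x)g_k(y)+\langle u(x),v(y)\rangle,$$
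where $f_k,g_k$ are $\pm1$-valued, the $\lambda_k$ are constants, and $\|u\|^2,\|v\|^2\le\Gamma$. Then for every $T>0$,
$$\sum_{k=1}^R\Psi(2T\lambda_k)\ge r\log T-2\log D-2T\Gamma\log e.$$

*Proof.* Say that a kernel has *cost* $\chi$ if it equals $\sum_m\phi_m(x)\psi_m(y)$ for complex functions with $\sum_m|\phi_m|^2\le\chi$ and $\sum_m|\psi_m|^2\le\chi$ pointwise. Costs multiply under pointwise products of kernels.

Since $f_kg_k=\pm1$,
$$e^{-\mathrm iT\lambda_kf_kg_k}=\cos(T\lambda_k)-\mathrm i\sin(T\lambda_k)f_kg_k.$$
This kernel has cost $|\cos T\lambda_k|+|\sin T\lambda_k|=2^{\Psi(2T\lambda_k)/2}$. Likewise,
$$e^{-\mathrm iT\langle u,v\rangle}=\sum_{j\ge0}\frac{(-\mathrm iT)^j}{j!}\langle u^{\otimes j},v^{\otimes j}\rangle$$
has cost $e^{T\Gamma}$. So $e^{-\mathrm iT\langle x,y\rangle}$ almost surely equals a kernel $\sum_m\phi_m\psi_m$ of cost
$$\chi=e^{T\Gamma}\prod_k2^{\Psi(2T\lambda_k)/2}.$$

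Let $\mu$ and $\nu$ be the two densities. Plancherel's theorem gives, for any square-integrable $\phi,\psi$,
$$\bigl|\mathbb E\,e^{\mathrm iT\langle x,y\rangle}\phi(x)\psi(y)\bigr|\le\Bigl(\frac{2\pi}T\Bigr)^{r/2}\|\phi\mu\|_{L^2(dx)}\|\psi\nu\|_{L^2(dy)}\le DT^{-r/2}\sqrt{\mathbb E|\phi|^2\,\mathbb E|\psi|^2}.$$
Sum over $m$ and apply Cauchy–Schwarz:
$$1=\mathbb E\bigl[e^{\mathrm iT\langle x,y\rangle}e^{-\mathrm iT\langle x,y\rangle}\bigr]\le DT^{-r/2}\chi.$$
Taking logarithms proves the claim. ∎

### D.2 A short float serves few frequencies

**Lemma 6.** If $\lambda$ is a sum of $\ell$ products of three elements of $\mathbb F_{p,q}$, then
$$\sum_{j\in\mathbb Z}\Psi(\pi2^j\lambda)\le c_p\ell.$$

*Proof.* By subadditivity it suffices to treat one product. After shifting $j$, we may assume that it is an integer $m$ with $|m|<2^{3p}$. The terms with $j\ge0$ vanish. The next $3p+2$ terms are at most $1$ each. Since $\Psi(\vartheta)\le|\vartheta|/\ln2$, the remaining terms sum to at most $\pi/(4\ln2)<2$.

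For $p=1$ we have $|m|\le1$. The terms $j=-1,\dots,-6$ are at most $1$, $0.772$, $0.468$, $0.258$, $0.135$ and $0.070$. The rest sum to at most $\pi/(64\ln2)<0.071$. The total is below $2.8$. ∎

### D.3 Completion

Work on the event of Lemma 1 with $\mathbb A=\mathbb F_{p,q}$, and take any $\varepsilon>0$ with $\varepsilon\ge2^{-b(\theta)}$.

*Step 1: fix the envelopes.* The values of $a$ with probability below $2^{-\ell w-2}$ have total probability at most $1/4$, and likewise for $c$. The remaining pairs have total probability at least $9/16$. By (4), one of them satisfies $\mathbb E[\mathcal E^2\mid a,c]\le8\varepsilon^2r$. Condition on this pair. The weights $\lambda_k$ are now constants, and $x,y$ are independent with densities at most $2^{\ell w+4}(2\pi)^{-r/2}$.

*Step 2: factor the error.* The kernel $\mathcal E$ now has rank at most $r+R$. Its nuclear norm is therefore at most $\sqrt{8\rho}\,r\varepsilon$. Its singular value decomposition gives $\mathcal E=\langle u(x),v(y)\rangle$ with
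$$\mathbb E\|u\|^2=\mathbb E\|v\|^2\le\sqrt{8\rho}\,r\varepsilon.$$
Put $\Gamma=2\sqrt{8\rho}\,r\varepsilon$, and condition further on $\|u\|^2\le\Gamma$ and $\|v\|^2\le\Gamma$. Each event has probability at least $1/2$. So Lemma 5 applies with $D=2^{\ell w+5}$.

*Step 3: sum over frequencies.* Let $T_*=1/(17\sqrt\rho\,\varepsilon)$. For $T\le T_*$ we have $2T\Gamma\log e\le r$, and hence
$$\sum_k\Psi(2T\lambda_k)\ge r\bigl(\log T-2\ell w/r-11\bigr)_+.\tag{6}$$
Sum (6) over all frequencies $T=\pi2^{j-1}/\kappa$, $j\in\mathbb Z$, that are at most $T_*$. The largest of them exceeds $T_*/2$. Put $z=\log T_*-2\ell w/r-12$. Lemma 6, applied to each $\lambda_k/\kappa$, gives
$$c_p\ell R\ \ge\ r\sum_{i\ge0}(z-i)_+\ \ge\ \frac r2\,z_+^2.$$
Thus $z\le\sqrt{2c_p\ell R/r}$. Since $12+\log17<17$, this proves (3). ∎

## Appendix E. Proofs of Proposition 1 and the corollaries

Absorb $\|W\|_F$ into $\kappa$, so that $\|W\|_F=1$. By the singular value decomposition, $W=XY^\top$, where $\|X\|_F=1$ and $Y$ has $r$ orthonormal columns. All entries of $X$ and $Y$ lie in $[-1,1]$, and
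$$\sum_{i,j,s}X_{is}^2Y_{js}^2=1.\tag{7}$$

### E.1 Floats with sign corrections

Put $L=2p+\lceil\log NM\rceil$, and set to zero all entries of $X$ and $Y$ of magnitude below $2^{-L}$. This changes the product by at most
$$2^{-L}\bigl(\sqrt{Nr}+\sqrt{Mr}\bigr)\le2^{1-2p}$$
in Frobenius norm, and it can only decrease (7). Zero entries receive scale zero and arbitrary signs.

All roundings below are random, unbiased and independent across entries. Put $\upsilon=2^{1-p}$. Round each nonzero entry $x$ of $X$ to an adjacent float $\alpha$. The exponent range is sufficient for this, and
$$|x-\alpha|\le\upsilon\min(|x|,|\alpha|),\qquad|\alpha|\le2|x|.$$

Put $\delta=(x-\alpha)/\alpha\in[-\upsilon,\upsilon]$. For $t\ge1$, the numbers $2\upsilon\sum_{i=1}^t2^{-i}f_i$ with $f_i=\pm1$ form a grid of spacing $4\upsilon2^{-t}$ whose range contains $[-\upsilon,\upsilon]$. Round $\delta$ to an adjacent grid point $\hat\delta$. For $t=0$, put $\hat\delta=0$. Define $\gamma$, $\delta'$ and $\hat\delta'$ from each entry $y$ of $Y$ in the same way.

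Approximate $xy$ by $Z=\alpha\gamma(1+\hat\delta+\hat\delta')$. Then
$$Z-xy=\alpha\gamma\bigl[(\hat\delta-\delta)+(\hat\delta'-\delta')\bigr]-(x-\alpha)(y-\gamma).$$
For $t\ge1$ this has mean zero, and for $t=0$ we have $\mathbb EZ=\mathbb E[\alpha\gamma]=xy$ directly. Since $t\le p$,
$$|Z-xy|\le(32\upsilon2^{-t}+\upsilon^2)|xy|\le68\cdot2^{-p-t}|xy|.$$
The $r$ errors in each matrix entry are independent. By (7), the expected squared Frobenius error is at most $(68\cdot2^{-p-t})^2$. Some outcome therefore has total error at most $70\cdot2^{-p-t}\le2^{7-p-t}$.

It remains to realize this as an adapter. Envelope $s$ stores the rounded $s$-th columns of $X$ and $Y$. One all-ones carrier has weight $1$ in every envelope. Each digit of $\hat\delta$ uses a carrier whose column signs are all $+1$, with weight $2\upsilon2^{-i}$ in envelope $s$ and zero in the others. The digits of $\hat\delta'$ are treated symmetrically. This uses $2rt+1$ carriers and proves (a).

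### E.2 Bit planes

Let $\alpha_i$ be the least power of two that is at least $\max(\max_s|X_{is}|,N^{-1/2})$. Define $\gamma_j$ from $Y$ and $M$ in the same way. Then $\sum_i\alpha_i^2\le8$ and $\sum_j\gamma_j^2\le8r$.

Suppose that a scalar formula $\sum_{k\le R_0}\lambda_kf_k(u)g_k(v)$ approximates $uv$ on $[-1,1]^2$ within $\varepsilon_0$. Apply it to $u=X_{is}/\alpha_i$ and $v=Y_{js}/\gamma_j$ for each $s$. This gives an adapter with
$$R=rR_0,\qquad\|W-\Delta W\|_F\le8r^{3/2}\varepsilon_0.\tag{8}$$

Write $u=\sum_{i\ge1}2^{-i}f_i$ and $v=\sum_{j\ge1}2^{-j}g_j$ with signs $f_i,g_j$. Keep the $t(t+1)/2$ products with $i+j\le t+1$. The error is at most
$$\sum_{m\ge t+2}(m-1)2^{-m}=(t+2)2^{-t-1}.$$
With (8), this proves (b).

Keeping instead all pairs $i,j\le t$ gives $\varepsilon_0\le2^{1-t}$. This is the block-diagonal variant mentioned in Section 4.

### E.3 Interpolated bit planes

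Fix $k\ge2$ with $\log_k(2k-1)<1+\eta/2$. Constants in this subsection depend only on $\eta$.

Let $\nu=k^d$ with $d\ge1$. By its binary expansion, an integer $U$ with $|U|<2^\nu$ can be written as
$$U=P_U(2,2^k,\dots,2^{k^{d-1}}),$$
where $P_U$ has coefficients in $\{0,\pm1\}$ and degree below $k$ in each of its $d$ variables. Interpolating $P_UP_V$ on the grid $\{0,\dots,2k-2\}^d$ gives
$$Q\,UV=\sum_z\omega_zP_U(z)P_V(z),\qquad Q=((2k-2)!)^d.$$
The weights are the integers
$$\omega_z=\pm\prod_{i=0}^{d-1}\binom{2k-2}{z_i}\prod_{\substack{0\le j\le2k-2\\ j\ne z_i}}\bigl(2^{k^i}-j\bigr),$$
so $|\omega_z|<2^{C\nu}$ for a constant $C\ge1$.

The values $P_U(z)$ are integers in $[-2^m,2^m]$ for some $m=O(d)$. Every such integer equals $\frac12f'+\sum_{i=0}^m2^{i-1}f_i$ for suitable signs. Hence $Q\,UV$ is a weighted sum of
$$(2k-1)^d(m+2)^2=O(\nu^{1+\eta})$$
sign products. Each weight is some $\omega_z$ times a power of two.

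If $\ell p<Ck$, then (c) follows from (b) with $2t+2$ in place of $t$. Otherwise take the largest $\nu=k^d$ with $C\nu\le\ell p$. Each weight is then a sum of $\ell$ floats with $p$-bit significands. Store these in the $\ell$ envelopes, all with the same $\alpha$ and $\gamma$, and absorb $1/Q$ into $\kappa$.

Truncate $u$ and $v$ to $\lceil t/\nu\rceil\le2t/\nu$ digits in base $2^\nu$, and multiply all pairs of digits as above. This gives $\varepsilon_0\le2^{1-t}$ and
$$R_0=O(t^2/\nu^{1-\eta})=O\bigl(t^2/(\ell p)^{1-\eta}\bigr).$$
All rank-axis exponents have magnitude $O(t)$. Now (8) proves (c). ∎

### E.4 The corollaries

An $N\times r$ standard Gaussian matrix has operator norm at most $\sqrt N+\sqrt r+u$ with probability at least $1-e^{-u^2/2}$. In both corollaries $n\ge C_0r$. So with probability $1-O(e^{-cn})$,
$$\|AB^\top\|_F\le\sqrt r\,\|A\|_{\rm op}\|B\|_{\rm op}\le2\sqrt{NMr}.$$
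On this event, relative error $\varepsilon$ implies accuracy at least $\log(1/\varepsilon)-1$.

*Corollary 1.* Here
$$(1-\varphi/2)\,\mathrm{BPW}=p+q+1+t+\tfrac1{2r},\qquad q=O\bigl(\log(p+\log NM)\bigr).$$
Proposition 1(a) gives accuracy at least $p+t-8$. Inequality (2) gives the matching upper bound, since $R/r\le2p+1$. ∎

*Corollary 2.* For the upper bound, apply Proposition 1(b) with $t=b+\frac32\log r+\log b+O(1)=(1+o(1))b$.

For the lower bound, fix $\delta\in(0,1)$ and put $R=\lfloor(1-\delta)rb^2/(2c_p\ell)\rfloor$. Since $w=o(b)$, both $r+\ell R$ and $R+\ell w$ are eventually at most $2rb^2$, so (A2) holds. By Theorem 2, with probability tending to one, every adapter with at most $R$ carriers has accuracy at most $\sqrt{1-\delta}\,b+o(b)<b$. As $\delta$ is arbitrary, the claim follows. ∎
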